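# A necessary and sufficient condition for consistent needlet spectral estimation on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract:** Faÿ and Guilloux gave sufficient conditions for estimating the needlet band powers of a stationary Gaussian field on the sphere from one masked map with heteroscedastic noise. For arbitrary masks and noise levels, we determine the minimax risk up to a constant factor. We construct an estimator which does not use the spectral index, is consistent whenever any estimator is, and then attains the minimax rate. Explicit criteria follow. In particular, it is enough to observe a positive fraction of the pixels, however they are placed, under the noise condition which is already necessary on the full sphere.

**Keywords and phrases:** spherical random fields, angular power spectrum, needlets, missing data, minimax risk, distance sets.

## 1. Introduction

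Maps of the cosmic microwave background are incomplete, and their noise level changes from pixel to pixel. Needlets [16] are localized in both space and frequency, so they allow a spectral estimator to favour the clean regions of such a map [8].

Faÿ and Guilloux [7, Theorem 2] proved that a weighted mean of squared needlet coefficients is consistent at high frequencies. For a map with $N$ pixels, their theorem needs an effective number of usable coefficients larger than $N^{1/2}$ by a power of $N$. These coefficients must be almost untouched by the mask. The theorem also needs a global bound on the noise, a sufficiently smooth window, and knowledge of the spectral index.

Central limit theorems for needlet statistics are proved in [1] and, for spin fields with noise and a masked region, in [10]. The spectral index is estimated in [5], and aliasing is analysed in [6]. Marceca, Romero and Speckbacher [14] obtain minimax rates for single multipoles from noiseless continuous observation of a fixed domain, and show the role of the distances realized in that domain. Castruccio [3] proves efficiency results for parametric Euclidean models. None of these works says for which resolution-dependent masks and noise maps the problem of [7] can be solved.

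This paper answers that question. Theorem 1 gives a necessary and sufficient condition, the minimax rate, and an adaptive estimator. Theorem 2 shows that, of the hypotheses of [7], it suffices to retain that the effective number of coefficients diverges and that the effect of the mask on them vanishes, both arbitrarily slowly. Theorem 3 gives explicit rates. Theorem 4 covers masks with no geometric regularity, for which every needlet coefficient may be unusable.

Several tools are borrowed. Optimized quadratic estimators are standard in cosmology [19]. Part i) of Theorem 1 applies the known duality between affine estimators and two-point lower bounds [4, 12, 17]. The selection rule is inspired by Lepski's method [13]. The proof of Theorem 4 uses Matheron's generalized covariances [15] and the ergodic approach to distance sets of Furstenberg, Katznelson and Weiss [9].

Section 2 describes the model and Section 3 states the results. Section 4 treats examples and Section 5 concludes. The proofs are collected in Section 6.

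## 2. Model and settings

### 2.1. Gaussian stationary spherical fields

Let $\mathbb S$ be the unit sphere of $\mathbb R^3$, with geodesic distance $d$. Let $\Pi_\ell$ be the projection on the spherical harmonics of degree $\ell$. Its kernel is $\mathsf L_\ell(\xi\cdot\xi')$, where $\mathsf L_\ell$ is the Legendre polynomial with $\mathsf L_\ell(1)=(2\ell+1)/4\pi$. The field $X$ is real, centered and Gaussian, with covariance $\sum_\ell C_\ell\mathsf L_\ell(\xi\cdot\xi')$.

Fix an integer $q\ge0$. With $\Delta h_\ell=h_{\ell+1}-h_\ell$, put
$$\|h\|_\beta=\max_{0\le r\le q}\ \sup_{\ell\ge0}\,(1+\ell)^{\beta+r}|\Delta^rh_\ell| .$$
The power law $\mathbf c^\beta_\ell=(1+\ell)^{-\beta}$ has $\|\mathbf c^\beta\|_\beta\le(\beta+q)^q$. For $\alpha>2$ and $K\ge2(\alpha+q)^q$, we consider the class
$$\mathcal C(\alpha,K)=\{C\ge0:\ \|C\|_\alpha\le K,\ \ C_\ell\ge K^{-1}\mathbf c^\alpha_\ell\text{ for }\ell\ge1\}.$$
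A spectrum satisfying Assumption 2 of [7], with $M$ derivatives, belongs to such a class for every $q\le M$. The choice $q=0$ imposes no smoothness.

### 2.2. Sampling on the sphere

A *pixelization of order $n$* is a cubature rule $(\xi_p,\lambda_p)$ which is exact for polynomials of degree at most $n$ and has the following properties, for a fixed $c_0$. The weights lie in $[c_0^{-1}n^{-2},c_0n^{-2}]$. The nodes are $(c_0n)^{-1}$-separated. Every point of $\mathbb S$ is within $c_0/n$ of a node. See [7, Section 2.2].

### 2.3. Observation model

At scale $j$ we have a pixelization of order $4L_j$, with $N_j$ nodes, and we observe
$$Y_{j,p}=W_{j,p}\big[X_j(\xi_{j,p})+\sigma_{j,p}U_{j,p}\big],\qquad X_j=\sum_\ell\mathbf B_{j,\ell}\Pi_\ell X .$$
The $U_{j,p}$ are independent standard Gaussian variables, independent of $X$. The beam $\mathbf B_{j,\ell}$ equals $1$ for $\ell\le L_j$ and $0$ for $\ell>2L_j$. We take it known, with $|\mathbf B_{j,\ell}|\le1$. The mask $W_{j,p}\in[0,1]$ and the noise levels $\sigma_{j,p}\ge0$ are known and otherwise arbitrary.

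We call these deterministic quantities the *design*. Like the estimator of [7], an estimator at scale $j$ is a function of the map $(Y_{j,p})_p$. This map is equivalent to the vector $y=(Y_{j,p}/W_{j,p})_{p\in\Omega_j}$, where $\Omega_j=\{p:W_{j,p}>0\}$.

### 2.4. Needlets

Fix $\mathcal B>1$. The following assumption holds throughout.

**Assumption 1.** *The window $\mathbf b$ is a nonzero real function of class $C^M$, $M\ge3$, supported in $[b_-,b_+]\subset(0,\infty)$, and $L_j=\lceil b_+\mathcal B^j\rceil$.*

Put $\Psi_j=\sum_\ell\mathbf b(\mathcal B^{-j}\ell)\mathsf L_\ell$. The needlets are $\psi_{j,k}(\xi)=\lambda_{j,k}^{1/2}\Psi_j(\xi_{j,k}\cdot\xi)$. With $z_{j,k}(p)=\lambda_{j,p}\Psi_j(\xi_{j,k}\cdot\xi_{j,p})$, the observed coefficients and their noise variances are
$$\gamma_{j,k}=\sum_pz_{j,k}(p)Y_{j,p},\qquad n_{j,k}^2=\sum_p\big(W_{j,p}\sigma_{j,p}z_{j,k}(p)\big)^2 .$$

**Proposition 1** ([16]; see [7, Proposition 5]). *Let $f$ be of class $C^a$, $a\ge3$, with compact support in $(0,\infty)$. For $L\ge1$ and $0\le\vartheta\le\pi$,*
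$$\Big|\sum_\ell f(\ell/L)\mathsf L_\ell(\cos\vartheta)\Big|\le c_{f,a}\,L^2(1+L\vartheta)^{-a}.$$

Below, $\lesssim$ and $\asymp$ denote bounds valid for $j\ge j_0$. The constants and $j_0$ may depend on $c_0,\mathcal B,\mathbf b,M,q,\alpha,K$, but not otherwise on the design.

## 3. Estimation results

### 3.1. Parameters and estimators

The parameter is $C^{(j)}=T_j(C)$, where
$$T_j(h)=\frac1{4\pi}\sum_\ell(2\ell+1)\,\mathbf b^2(\mathcal B^{-j}\ell)\,h_\ell .$$
Put $\theta_j(\beta)=(3L_j)^{2-\beta}$. Then $C^{(j)}\asymp\theta_j(\alpha)$ on $\mathcal C(\alpha,K)$. The risk of an estimator and the minimax risk are
$$\mathcal E(\widetilde C^{(j)})=\mathbf E\big(\widetilde C^{(j)}/C^{(j)}-1\big)^2,\qquad\mathcal R_j(\alpha,K)=\inf_{\widetilde C^{(j)}}\ \sup_{\mathcal C(\alpha,K)}\mathcal E(\widetilde C^{(j)}).$$
Consistency means that $\mathcal E\to0$ as $j\to\infty$.

The estimator of [7] is a weighted mean of the variables $\gamma_{j,k}^2-n_{j,k}^2$ over the set of kept coefficients
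$$\mathcal K_j=\Big\{k:\sum_p\lambda_{j,p}(1-W_{j,p})^2\psi_{j,k}^2(\xi_{j,p})\le t_j^2\Big\},$$
for a threshold $t_j\ge0$. We enlarge this family to all the statistics
$$Q(A)=y^\top Ay-\operatorname{tr}(AD),\qquad D=\operatorname{diag}(\sigma_{j,p}^2)_{p\in\Omega_j},$$
with $A$ symmetric. Define matrices indexed by $\Omega_j$ by
$$V(h)_{p,p'}=\sum_\ell\mathbf B_{j,\ell}^2h_\ell\,\mathsf L_\ell(\xi_{j,p}\cdot\xi_{j,p'}),\qquad\Sigma_\beta=V(\mathbf c^\beta)+D .$$
The covariance of $y$ is $V(C)+D$. Let $\|h\|_{\beta,j}$ be defined like $\|h\|_\beta$, with the supremum restricted to $\ell<3L_j$. It is a norm on the first $3L_j+q$ coordinates. For $\beta\ge2$, set
$$\mathsf e_j(A,\beta)=\sup_{\|h\|_{\beta,j}\le1}\big|\operatorname{tr}(AV(h))-T_j(h)\big|+\big\|\Sigma_\beta^{1/2}A\Sigma_\beta^{1/2}\big\|_{\rm HS},$$
$$\rho_j(\beta)=\min_A\ \mathsf e_j(A,\beta)/\theta_j(\beta).$$
The two terms of $\mathsf e_j$ control the bias and the standard deviation. The minimum is a distance to a subspace in a finite-dimensional normed space, so it is attained at some $A_j(\beta)$. Both $\rho_j$ and $A_j$ are computed from the design by convex minimization. Taking $A=0$ gives $\rho_j(\alpha)\lesssim1$.

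**Proposition 2.** *Suppose $T_j\neq0$, as is the case for large $j$. Then $\rho_j$ is positive and continuous on $[2,\infty)$ and tends to infinity. For $\beta\le\beta'$,*
$$\rho_j(\beta)\le\rho_j(\beta')\le\frac{\theta_j(\beta)}{\theta_j(\beta')}\,\rho_j(\beta).\tag{1}$$

We now define an estimator which uses neither $\alpha$ nor $K$. Let $\mathcal A=\{\beta>2:\rho_j(\beta)\to0\}$. Choose integers $\nu_j\to\infty$ such that
$$2^{\nu_j}\rho_j(\beta)\to0\quad\text{for every }\beta\in\mathcal A.\tag{2}$$
This choice depends only on the sequence of designs. If $\mathcal A\ne\emptyset$, take a nondecreasing sequence $\alpha_n\in\mathcal A$ such that every element of $\mathcal A$ is at most some $\alpha_n$. Take $j_1<j_2<\cdots$ with $\rho_j(\alpha_n)\le4^{-n}$ for $j\ge j_n$, and put $\nu_j=n$ for $j_n\le j<j_{n+1}$.

For each of the finitely many integers $i\ge\nu_j$ with $\rho_j(2)\le2^{-i}$, let
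$$\beta_i=\max\{\beta:\rho_j(\beta)\le2^{-i}\},\qquad Q_i=Q(A_j(\beta_i)).$$
Call $i$ *accepted* if
$$\theta_j(\beta_i)\le Q_i\le2^{8i}\,|Q_{\nu_j}| .\tag{3}$$
The estimator $\widehat C^{(j)}$ is $Q_i$ for the largest accepted $i$, and $0$ if there is none.

### 3.2. Consistency of the estimators

**Theorem 1.** *The following statements hold for every sequence of designs and every class $\mathcal C(\alpha,K)$.*

*i) We have $\mathcal R_j(\alpha,K)\asymp\rho_j(\alpha)^2$, and $Q(A_j(\alpha))$ attains this order.*

*ii) If $\rho_j(\alpha)\to0$, then $\widehat C^{(j)}$ is uniformly consistent. There is a constant $c$, independent of the designs, such that for all sufficiently large $j$*
$$\sup_{\mathcal C(\alpha,K)}\mathcal E(\widehat C^{(j)})\le c\,\mathcal R_j(\alpha,K).$$

*iii) If $\rho_j(\alpha)\not\to0$, then for any estimators $\widetilde C^{(j)}$ there is a fixed spectrum in $\mathcal C(\alpha,K)$ under which $\widetilde C^{(j)}/C^{(j)}$ does not tend to $1$ in probability.*

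The next three theorems evaluate $\rho_j(\alpha)$. The first is written with the quantities of [7]. Put $m=\lfloor\alpha\rfloor+1$.

**Theorem 2.** *Let $S_j=\sum_{k\in\mathcal K_j}\big(1+n_{j,k}^2/\theta_j(\alpha)\big)^{-2}$. Then*
$$\rho_j(\alpha)^2\lesssim S_j^{-M/(M+2)}+t_j^{M/(M+m+4)} .$$
*In particular, $\widehat C^{(j)}$ is consistent if $S_j\to\infty$ and $t_j\to0$.*

**Remark 1.** The hypotheses compare with those of [7, Theorem 2] as follows.

| | [7, Theorem 2] | Theorem 2 |
|---|---|---|
| Information | a condition implying $S_j\ge c\mathcal B^{\kappa_1j}$, $\kappa_1>1$ | $S_j\to\infty$ |
| Total noise | $O(\mathcal B^{\kappa_2j})$ | no condition |
| Threshold | $t_j=o(\mathcal B^{-\alpha j})$ | $t_j\to0$ |
| Prior value of the order of $C^{(j)}$ | required | not used |
| Window | $M$ large in terms of $\alpha,\kappa_1,\kappa_2$ | $M\ge3$ |
| Spectrum | $M$ derivatives | $q=0$ allowed |

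Define the quality of a pixel by $s_{j,p}=\big(1+\sigma_{j,p}^2/\theta_j(\alpha)\big)^{-1}$ if $p\in\Omega_j$, and $s_{j,p}=0$ otherwise. Let
$$\mathbb D_{j,k}(R)=\{p:d(\xi_{j,k},\xi_{j,p})\le R\mathcal B^{-j}\},\qquad I_j(R)=\sum_k\ \min_{p\in\mathbb D_{j,k}(R)}s_{j,p}^2 .$$
Thus $I_j(0)=\sum_ps_{j,p}^2$.

**Theorem 3.** *Uniformly in $R\ge1$,*
$$\frac1{1+I_j(0)}\lesssim\rho_j(\alpha)^2\lesssim\frac1{I_j(R)}+R^{-M}.$$

The last theorem requires no region free of holes.

**Theorem 4.** *Each of the following conditions implies $\rho_j(\alpha)\to0$.*

*i) There are $\delta>0$ and numbers $\bar s_j>0$ with $N_j\bar s_j^{\,2}\to\infty$, such that at least $\delta N_j$ pixels have $s_{j,p}\ge\bar s_j$.*

*ii) There is $\delta>0$ such that, for arbitrarily large fixed $R$, we have $\sum_k(s^*_{j,k})^2\to\infty$ as $j\to\infty$. Here $s_{j,k}^*$ is the $\lceil\delta R^2\rceil$-th largest of the numbers $s_{j,p}$, $p\in\mathbb D_{j,k}(R)$, and is $0$ if there are too few of them.*

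Under these conditions the observed pixels may be far too sparse to reconstruct $X_j$. Estimation remains possible because the covariance depends only on distance, and a set of positive density approximately realizes all large distances.

## 4. Examples

In this section the noise level equals $\sigma_j$ on $\Omega_j$, and $s_j=(1+\sigma_j^2/\theta_j(\alpha))^{-1}$.

### 4.1. A shrinking patch

Let $\Omega_j$ consist of the pixels in a cap of radius $r_j\mathcal B^{-j}\le\pi$, with $r_j\ge1$. Then $I_j(0)\lesssim r_j^2s_j^2$, and $I_j(r_j/2)\gtrsim r_j^2s_j^2$ when $r_j$ exceeds a constant. Theorems 1 and 3 give
$$\mathcal R_j(\alpha,K)\asymp\min\{1,(r_js_j)^{-2}\}.$$
Consistent estimation is therefore possible exactly when $r_js_j\to\infty$. Without noise, any diverging number of pixels in the cap is enough.

### 4.2. Arbitrary masks of positive density

Suppose only that $\operatorname{Card}\Omega_j\ge\delta N_j$. By Theorems 1, 3 and 4, consistent estimation is possible if and only if $N_js_j^2\to\infty$, that is,
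$$\sigma_j^2=o\big(\mathcal B^{(3-\alpha)j}\big).\tag{4}$$
The threshold is the same for all such masks. For some of them $\mathcal K_j$ is eventually empty whenever $t_j\to0$ (Remark 3 below).

**Remark 2.** On the full sphere with uniform weights, Condition ii) of Theorem 1 in the preprint [7] allows $\sigma_j^4=o(\mathcal B^{(4-\alpha)j})$. By (4), the exponent should be $6-2\alpha$. Section 6.5 of that preprint ends with a bound $o(C)$ where $o(C^2)$ is needed.

### 4.3. Sparse masks

The count $\delta N_j$ cannot be replaced by a smaller power of $N_j$.

**Proposition 3.** *For every $\epsilon\in(0,1)$ there are noiseless designs, with $\operatorname{Card}\Omega_j$ of order $N_j^{1-\epsilon}$, such that $\liminf_j\rho_j(\alpha)>0$.*

## 5. Conclusion

The number $\rho_j(\alpha)$ decides whether a design allows consistent estimation and gives the optimal rate. One estimator attains that rate for every spectral index at which consistency is possible. The constants are not sharp, and Theorem 4 gives no explicit rate. The estimator also requires a large convex program, and we have not studied its fast computation.

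## 6. Proofs

We drop the index $j$ when possible, and write $L=\mathcal B^j$, $\theta=\theta_j(\alpha)\asymp L^{2-\alpha}$ and $\Sigma=\Sigma_\alpha$. The order on symmetric matrices is denoted by $\preceq$.

Two facts about a nonzero polynomial $Q$ of degree at most two in Gaussian variables will be used. For $r\ge2$ and $\epsilon>0$,
$$\|Q\|_{\mathbb L^r}\le(r-1)\|Q\|_{\mathbb L^2},\qquad\mathbf P\big(|Q|\le\epsilon\|Q\|_{\mathbb L^2}\big)\le c\sqrt\epsilon,\tag{5}$$
with $c$ absolute. These are hypercontractivity [11, Chapter 5] and the Carbery–Wright inequality [2].

### 6.1. Proof of Proposition 2

Let $\beta\le\beta'$ and $\kappa=(3L_j)^{\beta'-\beta}$. Then $\|h\|_{\beta,j}\le\|h\|_{\beta',j}\le\kappa\|h\|_{\beta,j}$ and $\Sigma_{\beta'}\preceq\Sigma_\beta\preceq\kappa\Sigma_{\beta'}$. The quantity $\operatorname{tr}(A\Sigma'A\Sigma')$ is nondecreasing in $\Sigma'\succeq0$. Hence
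$$\mathsf e(A,\beta')\le\mathsf e(A,\beta)\le\kappa\,\mathsf e(A,\beta').\tag{6}$$
This gives (1), and so continuity.

Since $0\preceq V(\mathbf c^\beta)\preceq\Sigma_\beta$, we have $|\operatorname{tr}(AV(\mathbf c^\beta))|\le\sqrt N\,\mathsf e(A,\beta)$. Therefore
$$T(\mathbf c^\beta)/\theta(\beta)\le\big((\beta+q)^q+\sqrt N\big)\rho(\beta).$$
The left side is positive. It grows exponentially in $\beta$, because $T$ involves only degrees with $1+\ell\le2L_j$. ∎

### 6.2. Proof of Theorem 1

If $\|h\|_{\alpha,j}\le1$, then $-\Sigma\preceq V(h)\preceq\Sigma$. We may thus define $G(h)=\Sigma^{-1/2}V(h)\Sigma^{-1/2}$ on the range of $\Sigma$, for every $h$.

**Lemma 4.** $\ \theta\rho(\alpha)=\max\{T(h):\|h\|_{\alpha,j}\le1,\ \|G(h)\|_{\rm HS}\le1\}$.

*Proof.* As $A$ varies, $A'=\Sigma^{1/2}A\Sigma^{1/2}$ runs over all symmetric operators on the range of $\Sigma$. With $G'$ in the same space,
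$$\theta\rho(\alpha)=\inf_{A'}\ \max_{\|h\|_{\alpha,j}\le1,\ \|G'\|_{\rm HS}\le1}\big\{T(h)-\operatorname{tr}\big(A'(G(h)-G')\big)\big\}.$$
The expression is affine in $A'$ and in $(h,G')$, which ranges over a compact convex set. By the minimax theorem we can exchange the two operations. The infimum is then $-\infty$ unless $G'=G(h)$. ∎

We denote a maximizer by $h^j$.

**Proof of i).** For $C\in\mathcal C(\alpha,K)$, the covariance $\Sigma'$ of $y$ satisfies $\Sigma'\preceq K\Sigma$. Moreover $\mathbf EQ(A)=\operatorname{tr}(AV(C))$ and $\mathbf{Var}\,Q(A)=2\operatorname{tr}(A\Sigma'A\Sigma')$. Hence
$$\|Q(A)-T(C)\|_{\mathbb L^2}\le\sqrt2K\,\mathsf e(A,\alpha),\tag{7}$$
which proves the upper bound.

Let $\chi$ be smooth, with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. For an integer $a\ge1$, put
$$\bar h^j_\ell=\chi(\ell/L_j)h^j_\ell,\qquad\bar h_\ell^{j,a}=(1-\chi(\ell/a))\,\bar h^j_\ell .$$
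We have $|\Delta^r\chi(\ell/a)|\lesssim(1+\ell)^{-r}$ for $r\le q$, uniformly in $a$. By the discrete Leibniz rule, there is a constant $\epsilon_0\in(0,1/4]$ such that $\epsilon_0\bar h^j$ and $\epsilon_0\bar h^{j,a}$ have $\|\cdot\|_\alpha$-norm at most $1$. Adding either to $\mathbf c^\alpha$ gives a member of $\mathcal C(\alpha,K)$.

The likelihood ratio of $\mathcal N(0,1+\mu)$ to $\mathcal N(0,1)$ has second moment $(1-\mu^2)^{-1/2}\le e^{\mu^2}$ for $|\mu|\le1/2$. Let $\frac12\mathbf c^\alpha\le C\le\frac32\mathbf c^\alpha$ and $|h|\le\mathbf c^\alpha$. Simultaneous diagonalization on the range of $\Sigma$ gives
$$\mathbf E_C\big(d\mathbf P_{C+\epsilon_0h}/d\mathbf P_C\big)^2\le\exp\big(4\epsilon_0^2\|G(h)\|_{\rm HS}^2\big).\tag{8}$$
Since $G(\bar h^j)=G(h^j)$, the laws of $y$ under $\mathbf c^\alpha$ and $\mathbf c^\alpha+\epsilon_0\bar h^j$ are within $1/2$ in total variation. The two parameters are of order $\theta$ and differ by $\epsilon_0\theta\rho(\alpha)$. Le Cam's two-point bound gives $\mathcal R_j\gtrsim\rho(\alpha)^2$.

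**Proof of ii).** Write $T=T(C)$ and $\theta^{(i)}=\theta(\beta_i)$. By (6), $\mathsf e(A(\beta_i),\alpha)\le2^{-i}\max(\theta,\theta^{(i)})$. So (5) and (7) give, for every fixed $r$,
$$\|Q_i-T\|_{\mathbb L^r}\lesssim2^{-i}\max(\theta,\theta^{(i)}).\tag{9}$$

Choose a constant $\kappa\in(0,1]$ such that $T\ge2\kappa\theta$ on the class. Define $\alpha'\ge\alpha$ by $\theta(\alpha')=\kappa\theta$, and let $n$ be the largest integer with $\rho(\alpha')\le2^{-n}$. By (1), $2^{-n}\asymp\rho(\alpha)$. By (2), $n\ge\nu$ for large $j$. The indices $\nu\le i\le n$ are then among those considered in (3), and satisfy $\theta^{(i)}\le\kappa\theta\le T/2$.

Since $\nu\to\infty$, (9) gives $\|Q_\nu\|_{\mathbb L^2}\ge T/2$ for large $j$. The index $n$ is accepted if $|Q_n-T|\le T/2$ and $|Q_\nu|\ge\frac32\,2^{-8n}T$. By (9) with $r=4$ and by (5),
$$\mathbf P(n\text{ is not accepted})\lesssim2^{-4n}.$$
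If no index $i\ge n$ is accepted, then $|\widehat C-T|\le T+\sum_{\nu\le i<n}|Q_i-T|$. This bound has $\mathbb L^4$-norm $\lesssim\theta$. By the Cauchy–Schwarz inequality, this event contributes $\lesssim4^{-n}\theta^2$ to $\mathbf E(\widehat C-T)^2$.

Now consider the event that a given $i\ge n$ is the selected index. If $\theta^{(i)}\le2T$, it contributes $\lesssim4^{-i}\theta^2$, by (9). If $\theta^{(i)}>2T$, acceptance implies
$$\theta^{(i)}/2\le|Q_i-T|\le2^{8i}|Q_\nu| .$$
By (9) with $r=36$, this has probability $\lesssim2^{-36i}$. The contribution is then $\lesssim2^{16i}\|Q_\nu\|_{\mathbb L^4}^2\,2^{-18i}\lesssim4^{-i}\theta^2$. Summing over $i\ge n$ gives $\mathcal E(\widehat C)\lesssim4^{-n}\asymp\rho(\alpha)^2$.

**Proof of iii).** Let $\rho_j(\alpha)\ge\epsilon>0$ on an infinite set $\mathcal J$ of scales. Suppose that $\widetilde C^{(j)}/T_j(C)\to1$ in probability for every $C$ in the class. Starting from $C^{[0]}=\mathbf c^\alpha$, we construct spectra $C^{[n]}$ and scales $j_1<j_2<\cdots$, with $C^{[n]}_\ell=\mathbf c_\ell^\alpha$ for $\ell\ge3L_{j_n}$.

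Given $C^{[n]}$, fix an integer $a>q$, larger than $3L_{j_n}$ if $n\ge1$. For $j\in\mathcal J$ consider $C'=C^{[n]}+\epsilon_0\bar h^{j,a}$. The supports of the successive perturbations are more than $q$ apart, so $C'$ is in the class.

The operator $G(h^j-\bar h^{j,a})$ has norm at most $1$ and rank at most $9a^2$. Thus $\|G(\bar h^{j,a})\|_{\rm HS}\le1+3a$ for all $j$. By (8) and the Cauchy–Schwarz inequality, events whose probability tends to zero under $C^{[n]}$ have the same property under $C'$. Hence $\widetilde C^{(j)}/T_j(C^{[n]})\to1$ in probability under $C'$.

For large $j\in\mathcal J$, however, $T_j(\bar h^{j,a})=T_j(h^j)\ge\epsilon\theta$. So $T_j(C^{[n]})/T_j(C')\le1-2\epsilon'$, with $\epsilon'>0$ independent of $n$. We can therefore choose $j=j_{n+1}$ so large that
$$\mathbf P_{C'}\big(|\widetilde C^{(j)}/T_j(C')-1|\ge\epsilon'\big)\ge1/2 ,$$
and we put $C^{[n+1]}=C'$.

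The coordinatewise limit of the $C^{[n]}$ is in the class. It gives the same law and the same parameter at scale $j_n$ as $C^{[n]}$. The estimators are not consistent at this limit, a contradiction. ∎

### 6.3. Needlets adapted to the mask

In this subsection $V(h)$ is indexed by all the pixels. Put $\langle k,p\rangle=1+Ld(\xi_k,\xi_p)$. By separation, $\operatorname{Card}\mathbb D_k(R)\lesssim R^2$ for $R\ge1$. By Proposition 1, $|z_k(p)|\lesssim\langle k,p\rangle^{-M}$.

For $u\in\mathbb R^N$, write $u(f)=\sum_pu(p)f(\xi_p)$ and $|u|_\alpha^2=u^\top V(\mathbf c^\alpha)u$. The *Gram matrix* of a family $(u_k)$ is $\big(u_k^\top V(\mathbf c^\alpha)u_{k'}\big)_{k,k'}$. Its operator norm is the supremum of $\sum_ku_k(f)^2$ over the functions
$$f=\sum_\ell\mathbf B_\ell(1+\ell)^{-\alpha/2}\Pi_\ell\varphi,\qquad\int_{\mathbb S}\varphi^2\le1.\tag{10}$$

Let $\mathcal P$ be the space of polynomials of degree less than $m$ on $\mathbb R^2$, with a fixed norm. Let $x_k(\xi)\in\mathbb R^2$ be $L$ times the orthogonal projection of $\xi$ on the plane $\xi_k^\perp$, and put $x_{kp}=x_k(\xi_p)$. We call $u$ *balanced at $k$* if $\sum_pu(p)P(x_{kp})=0$ for all $P\in\mathcal P$.

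**Lemma 5.** *For $k$ in any set of pixels, let $e_k$ be balanced at $k$, with $|e_k(p)|\le\epsilon\langle k,p\rangle^{-m-4}$. The Gram matrix of $(e_k)$ has norm $\lesssim\epsilon^2\theta$.*

*Proof.* For smooth $f$, let $F=\sum_{i\le m}|\nabla^if|$, and let $F_k(r)$ be its supremum on the cap with center $\xi_k$ and radius $r/L$. If $P\in\mathcal P$ is the Taylor polynomial of $f$ at $\xi_k$ in the chart $x_k$, then
$$|f(\xi_p)-P(x_{kp})|\lesssim L^{-m}\langle k,p\rangle^mF_k(\langle k,p\rangle).\tag{11}$$
This is Taylor's formula if $d(\xi_k,\xi_p)\le1$. Otherwise it follows by bounding the two terms separately. Grouping the pixels in dyadic rings, we get
$$|e_k(f)|\lesssim\epsilon L^{-m}\sum_{i\ge0}4^{-i}F_k(2^i).$$

Let $f$ be as in (10). Its Sobolev norms satisfy $\|f\|_{H^i}\lesssim L^{i-\alpha/2}$ for $m\le i\le m+2$. Cover $\mathbb S$ by caps of radius $1/L$ whose doubles have bounded overlap. By the rescaled Sobolev inequality, the sum of the suprema of $F^2$ on these caps is
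$$\lesssim L^2\sum_{i=0}^2L^{-2i}\|f\|^2_{H^{m+i}}\lesssim L^{2m}\theta .$$
For $r\ge1$, each of them meets $\lesssim r^2$ of the caps defining the $F_k(r)$. So $\sum_kF_k(r)^2\lesssim r^2L^{2m}\theta$, and Minkowski's inequality concludes. ∎

We next introduce a polynomial taper. For $R\ge1$, let $n=\lceil LR^{-3/4}\rceil$, $a=2(M+m+4)$ and
$$\phi^0(\cos\vartheta)=\Big(\frac{\sin(n\vartheta/2)}{n\sin(\vartheta/2)}\Big)^{2a},\qquad\phi_R=1-(1-\phi^0)^M .$$
Then $0\le\phi_R\le1$. We have $\phi^0\le(\pi/n\vartheta)^{2a}$ and, by Bernstein's inequality, $1-\phi^0\le a(n-1)\vartheta$. With $r=L\vartheta$, it follows that
$$1-\phi_R\lesssim\min(1,R^{-3/4}r)^M,\qquad\phi_R\lesssim r^{-M-m-4}\quad\text{if }r\ge R.\tag{12}$$
The degree of $\phi_R$ is at most $MaLR^{-3/4}$. This is at most $b_-L/2$ when $R$ exceeds a constant. In that case $\Psi\phi_R$ involves only the $\mathsf L_\ell$ with
$$b_-L/2\le\ell\le3L_j/2.\tag{13}$$

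**Lemma 6.** *There is a constant $R_0$ such that $\sum_{p\in\mathbb D_k(R_0)}z_k(p)^2P(x_{kp})^2\gtrsim\|P\|^2$ for all $k$ and all $P\in\mathcal P$.*

*Proof.* We have $\int\Psi(\xi_k\cdot\xi)^2d\xi\asymp L^2$. By Proposition 1, $|\Psi(\xi_k\cdot\xi)|\gtrsim L^2$ at some point within distance $\lesssim1/L$ of $\xi_k$. By Bernstein's inequality, the same holds on a cap of radius $\asymp1/L$ around that point. Fix a constant $R'$ so large that (13) holds and $\phi_{R'}\ge1/2$ on this cap.

The polynomial $(\Psi\phi_{R'})(\xi_k\cdot\xi)P(x_k(\xi))$ has degree at most $2L_j$. The integral of its square is $\gtrsim L^2\|P\|^2$. The cubature formula gives
$$\sum_pz_k(p)^2\phi_{R'}(\xi_k\cdot\xi_p)^2P(x_{kp})^2\gtrsim\|P\|^2 .$$
By (12), for $R_0\ge R'$ the pixels outside $\mathbb D_k(R_0)$ contribute $\lesssim R_0^{-1}\|P\|^2$. Take $R_0$ large. ∎

**Remark 3.** Let $\Omega$ be a maximal $3R_0/L$-separated set of pixels. It has $\gtrsim N$ elements, and each $\mathbb D_k(R_0)$ contains at most one of them. Apply Lemma 6 to a polynomial of norm one vanishing at that pixel, if there is one. This gives $\sum_{p\notin\Omega}z_k(p)^2\gtrsim1$ for every $k$, so $\mathcal K$ is empty for small $t$.

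**Lemma 7.** *There is a constant $R_1$ with the following property. Let $R\ge R_1$ and $w\in[0,1]^N$. Let $\mathcal K'$ be a set of pixels $k$ such that*
$$(1-w_p)|z_k(p)|\le R^{-M-m-4}\quad\text{for all }p\in\mathbb D_k(R).\tag{14}$$
*Then there are vectors $u_k$, $k\in\mathcal K'$, supported in $\mathbb D_k(R)$, such that*

*a) $|u_k(p)|\lesssim w_p|z_k(p)|$;*

*b) their Gram matrix has norm $\lesssim\theta$;*

*c) $|u_k^\top V(h)u_k-T(h)|\lesssim\theta R^{-M/2}$ whenever $\|h\|_{\alpha,j}\le1$.*

*Proof.* Let $v_k(p)=z_k(p)\phi_R(\xi_k\cdot\xi_p)$. By (13) and cubature, $v_k$ is balanced at $k$. For $f$ as in (10), $v_k(f)$ is the value at $\xi_k$ of the convolution of $f$ with $\Psi\phi_R$. This kernel has $\mathbb L^1$-norm $\lesssim1$, so by (13) the convolution has squared $\mathbb L^2$-norm $\lesssim L^{-\alpha}$. By cubature again, the Gram matrix of $(v_k)$ has norm $\lesssim\theta$. Also, by (12), (13) and Proposition 1,
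$$|v_k-z_k|_\alpha^2\lesssim\theta\int_0^\infty\frac{\min(1,R^{-3/4}r)^{2M}}{(1+r)^{2M}}\,r\,dr\lesssim\theta R^{-3(M-1)/2}\le\theta R^{-M}.\tag{15}$$

Let $u_k^0(p)=w_pv_k(p)\mathbf 1_{\mathbb D_k(R)}(p)$. By (12) and (14),
$$|u_k^0(p)-v_k(p)|\lesssim R^{-M}\langle k,p\rangle^{-m-4}.\tag{16}$$
As $v_k$ is balanced, the linear form $P\mapsto\sum_pu_k^0(p)P(x_{kp})$ has norm $\lesssim R^{-M}$. For $R_1\ge R_0$ large enough, (14) shows that Lemma 6 remains true with $w_pz_k(p)$ in place of $z_k(p)$. Hence there is $P_k\in\mathcal P$, with $\|P_k\|\lesssim R^{-M}$, such that
$$u_k(p)=u_k^0(p)-w_p^2z_k(p)^2P_k(x_{kp})\mathbf 1_{\mathbb D_k(R_0)}(p)$$
is balanced at $k$.

Property a) is clear. The vectors $u_k-v_k$ are balanced and satisfy the bound in (16). By Lemma 5, their Gram matrix has norm $\lesssim\theta R^{-2M}$. This proves b) and, with (15), gives $|u_k-z_k|_\alpha^2\lesssim\theta R^{-M}$. Finally, $z_k^\top V(h)z_k=T(h)$ by cubature, so
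$$|u_k^\top V(h)u_k-T(h)|\le|u_k-z_k|_\alpha\,|u_k+z_k|_\alpha\lesssim\theta R^{-M/2}.\qquad∎$$

### 6.4. Proof of Theorems 2 and 3

Suppose that the vectors of Lemma 7 are supported in $\Omega$. Given $\tau_k\in(0,1]$, put $S=\sum_{\mathcal K'}\tau_k^2$ and $A=S^{-1}\sum_{\mathcal K'}\tau_k^2u_ku_k^\top$. Then
$$\|\Sigma^{1/2}A\Sigma^{1/2}\|_{\rm HS}^2=S^{-2}\sum_{k,k'}\tau_k^2\tau_{k'}^2(u_k^\top\Sigma u_{k'})^2 .$$
By b), every row of the Gram matrix has Euclidean norm $\lesssim\theta$. Together with c), this gives
$$\rho(\alpha)^2\lesssim R^{-M}+\frac1S+\frac1{S^2}\sum_{k,k'}\tau_k\tau_{k'}\zeta_{kk'}^2,\qquad\zeta_{kk'}=\frac{\sqrt{\tau_k\tau_{k'}}}{\theta}\,u_k^\top Du_{k'} .\tag{17}$$
In both applications below, the case $R<R_1$ follows from $\rho(\alpha)\lesssim1$, and there is nothing to prove if $\mathcal K'$ is empty.

**Theorem 2.** For $k\in\mathcal K$ we have $(1-W_p)|z_k(p)|\le ct$ for all $p$, with $c$ a constant. Take $w=W$, $\mathcal K'=\mathcal K$, $\tau_k=(1+n_k^2/\theta)^{-1}$ and
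$$R=\min\big\{S^{1/(M+2)},\,(ct)^{-1/(M+m+4)}\big\}.$$
Then (14) holds. By a), $u_k$ is supported in $\Omega$ and $u_k^\top Du_k\lesssim n_k^2\le\theta/\tau_k$. So $|\zeta_{kk'}|\lesssim1$, and $\zeta_{kk'}=0$ unless $k'\in\mathbb D_k(2R)$. Using $2\tau_k\tau_{k'}\le\tau_k^2+\tau_{k'}^2$ in (17), we obtain $\rho(\alpha)^2\lesssim R^{-M}+R^2/S$, which gives the stated bound. ∎

**Theorem 3, upper bound.** Take $w\equiv1$, $\tau_k=\min_{\mathbb D_k(R)}s_p$ and $\mathcal K'=\{k:\tau_k>0\}$. If $p$ lies in the supports of both $u_k$ and $u_{k'}$, then $\sqrt{\tau_k\tau_{k'}}\,\sigma_p^2\le s_p\sigma_p^2\le\theta$. Therefore
$$|\zeta_{kk'}|\lesssim\sum_p\langle k,p\rangle^{-3}\langle k',p\rangle^{-3}\lesssim\langle k,k'\rangle^{-3}.$$
The last term of (17) is then $\lesssim1/S$, and $S=I(R)$.

**Theorem 3, lower bound.** Choose a smooth $f_+\ge0$, compactly supported in $(0,b_+)$, with $\int f_+\mathbf b^2>0$. Take it small enough that $h^+_\ell=L^{-\alpha}f_+(\ell/L)$ has $\|h^+\|_\alpha\le1$. Then $T(h^+)\gtrsim\theta$ and $V(h^+)+D\preceq\Sigma$.

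By cubature, $\sum_pf(\xi_p)^2\lesssim L^2\int f^2$ for $f$ of degree at most $L_j$. Hence $0\preceq V(h^+)\preceq c\theta\,\mathrm{Id}$. For nonzero $x$ in the range of $\Sigma$,
$$\frac{x^\top V(h^+)x}{x^\top\Sigma x}\le\frac{c\theta|x|^2}{c\theta|x|^2+x^\top Dx}.$$
By the Courant–Fischer theorem, the ordered eigenvalues of $G(h^+)$ are bounded by the ordered numbers $c\theta/(c\theta+\sigma_p^2)\lesssim s_p$, $p\in\Omega$. Thus $\|G(h^+)\|^2_{\rm HS}\lesssim I(0)$. Apply Lemma 4 to a small constant multiple of $(1+I(0))^{-1/2}h^+$. ∎

### 6.5. Proof of Proposition 3

Constants may here depend on $\epsilon$. Let $\Omega$ be a maximal $L^{\epsilon-1}$-separated set of pixels. It has $\asymp N^{1-\epsilon}$ elements. Since $\mathbf b^2$ is not constant on $(0,b_+)$, there is a smooth $f$, compactly supported there, with $\int\omega f(\omega)\,d\omega=0$ and $\int\omega f(\omega)\mathbf b^2(\omega)\,d\omega>0$. Put $h_\ell=L^{-\alpha}f(\ell/L)$, so that $\|h\|_\alpha\lesssim1$ and $T(h)\gtrsim\theta$.

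By Proposition 1, the off-diagonal entries of $V(h)$ and $V(h^+)$ are $O(\theta L^{-a})$ for every $a$. The diagonal entries of $V(h^+)$ are $\asymp\theta$, so $\Sigma\succeq c\theta\,\mathrm{Id}$. Those of $V(h)$ are $O(\theta/L)$, by a Riemann sum estimate. Hence $\|G(h)\|_{\rm HS}\lesssim1$, and Lemma 4 concludes. ∎

### 6.6. A uniqueness lemma in the plane

Let $g$ be a bounded measurable real function on $(0,\infty)$ with bounded support. Let $J_0$ be the Bessel function of order zero. A finitely supported function $u$ on $\mathbb R^2$ is *balanced* if $\sum_xu(x)P(x)=0$ for all $P\in\mathcal P$. For balanced $u$ and $v$, put
$$\mathcal H(u,v)=\int_0^\infty\sum_{x,x'}u(x)v(x')J_0(\omega|x-x'|)\,g(\omega)\,\omega^{1-\alpha}\,d\omega .$$
The inner sum is $O(\omega^m)$, so the integral converges. Call a set *null* if $\mathcal H(u,v)=0$ for all balanced $u,v$ supported in it. Call it *unisolvent* if no nonzero element of $\mathcal P$ vanishes on it. Let $B_R$ be the closed disc with center $0$ and radius $R$.

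We first record an elementary fact. Given $c_1,\delta>0$, there is $c>0$ such that, for large $R$, every $c_1$-separated set $E\subset B_R$ with at least $\delta R^2$ points satisfies
$$\max_E|P|\ge c\max_{B_R}|P|\qquad(P\in\mathcal P).\tag{18}$$
Otherwise, along a sequence $R\to\infty$, normalized polynomials $P(R\,\cdot)$ would converge to some $P_\infty\ne0$ which is uniformly $o(1)$ on the sets $E/R$. It would also be $o(1)$ on the disjoint discs of radius $c_1/2R$ around their points. These discs have total area bounded below, while the zero set of $P_\infty$ has area zero, a contradiction. In particular, the sets in (18) are unisolvent.

**Lemma 8.** *Fix $c_1,\delta>0$. Suppose that, for arbitrarily large $R$, there is a null $c_1$-separated set $E_R\subset B_R$ with at least $\delta R^2$ points. Then $g=0$ almost everywhere.*

*Proof.* Let $\widetilde J$ be $J_0$ minus its Taylor terms of degree less than $m$, and put
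$$\Gamma(r)=\int_0^\infty\widetilde J(\omega r)\,g(\omega)\,\omega^{1-\alpha}\,d\omega .$$
Since $|\widetilde J(z)|\le|z|^me^{|\operatorname{Im}z|}$, the function $\Gamma$ is even and entire, of exponential type, and of polynomial growth on $\mathbb R$. The subtracted terms vanish against balanced functions, so
$$\mathcal H(u,v)=\sum_{x,x'}u(x)v(x')\Gamma(|x-x'|).\tag{19}$$
It suffices to prove that $\Gamma$ is a polynomial. Its Taylor coefficients then give $\int\omega^{2i+1-\alpha}g(\omega)\,d\omega=0$ for all large $i$, and $g=0$ by the Weierstrass theorem.

*Step 1: a stationary null set.* The $c_1$-separated subsets of the plane form a compact metrizable space under vague convergence of their counting measures. Take a weak limit of the laws of $E_R-t$, where $t$ is uniform on $B_{2R}$. It is translation invariant, has intensity at least $\delta/4\pi$, and is carried by the closure of the family of translates of the $E_R$. Choose an ergodic component with positive intensity carried by this closure, and let $E$ have that law.

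By the ergodic theorem, $E$ almost surely has positive density. It is then unisolvent by (18). Thus a balanced function on $E$ is a limit of balanced functions on the approximating translates: move its support, and correct its values on a fixed finite unisolvent subset. By (19), $E$ is almost surely null.

*Step 2: a polynomial kernel on $E\times E$.* Choose a unisolvent $E_0\subset E$ with $\dim\mathcal P$ points, and let $(l_a)_{a\in E_0}$ be its Lagrange basis. For $x\in E$, the function $u_x=\mathbf 1_{\{x\}}-\sum_al_a(x)\mathbf 1_{\{a\}}$ is balanced. For a balanced $v$ on $E$, put
$$\Phi_v(x)=\sum_{x'}v(x')\Gamma(|x-x'|)=\frac1{2\pi}\int_{\mathbb R^2}e^{i\zeta\cdot x}\,\widehat v(\zeta)\,g(|\zeta|)|\zeta|^{-\alpha}\,d\zeta ,$$
where $\widehat v(\zeta)=\sum_{x'}v(x')e^{-i\zeta\cdot x'}=O(|\zeta|^m)$. By the Riemann–Lebesgue lemma, $\Phi_v$ tends to zero at infinity.

The identities $\mathcal H(u_x,v)=0$ say that $\Phi_v$ agrees on $E$ with an element of $\mathcal P$. Applying (18) to $E$ with a large bounded part removed shows that this polynomial is zero. So $\Phi_v=0$ on $E$. Taking $v=u_{x'}$ and using symmetry, we find for $x,x'\in E$
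$$\Gamma(|x-x'|)=\sum_{a,a'\in E_0}l_a(x)l_{a'}(x')\Gamma(|a-a'|)=:P_E(x,x').$$
By unisolvence, $P_E$ is the only element of $\mathcal P\otimes\mathcal P$ with this property. The formula shows that it depends continuously, hence measurably, on $E$.

*Step 3: the kernel depends only on $x-x'$.* Uniqueness gives $P_{E-t}(x,x')=P_E(x+t,x'+t)$. For rational $x,x',t$, the variables $P_E(x+nt,x'+nt)$, $n\in\mathbb N$, therefore have the same law. A nonconstant polynomial in $n$ tends to infinity in absolute value, so this polynomial is almost surely constant. Hence $P_{E-t}=P_E$ for all $t$. By ergodicity there is a deterministic polynomial $P$ on $\mathbb R^2$ such that, almost surely,
$$E-E\subset Z:=\{z\in\mathbb R^2:\Gamma(|z|)=P(z)\}.$$

*Step 4: distances and directions in $Z$.* This is the spectral argument of [9], applied to arcs. For $\epsilon>0$, let $f(x)=\max\{0,1-\operatorname{dist}(x,E)/\epsilon\}$. This stationary process has a positive mean $\mu$. By Bochner's theorem,
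$$\mathbf Ef(0)f(z)=\mu^2+\int e^{i\zeta\cdot z}\,d\varsigma(\zeta)$$
for a finite positive measure $\varsigma$. Average over $z=re$, with $e$ in a fixed arc of the unit circle. For $\zeta\ne0$, the average of $e^{ir\zeta\cdot e}$ tends to zero as $r\to\infty$. By dominated convergence, the average of $\mathbf Ef(0)f(re)$ tends to $\mu^2+\varsigma(\{0\})>0$.

So for every large $r$, some point of $Z$ is within $2\epsilon$ of the arc dilated by $r$. Let $\epsilon$ and the arc shrink slowly as $r$ grows. For every unit vector $e$ we obtain points $z_e(r)\in Z$ with
$$|z_e(r)|-r\to0,\qquad z_e(r)/r\to e\qquad(r\to\infty).\tag{20}$$

*Step 5: conclusion.* Subtracting $p(r^2)$ from $\Gamma(r)$ and $p(|z|^2)$ from $P(z)$, for a polynomial $p$, does not change $Z$. Do this so that the degree of $P$ is minimal. Suppose that $P\ne0$, with degree $n$ and leading homogeneous part $P_n$. By (20),
$$\Gamma(|z_e(r)|)=r^n\big(P_n(e)+o(1)\big).\tag{21}$$

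We claim that $\Gamma'(r)=O(r^n)$, by a classical argument of sampling theory. By the Paley–Wiener–Schwartz theorem, $\Gamma$ has a compactly supported Fourier transform. So $\Gamma'$ is the convolution of $\Gamma$ with a Schwartz function. Choose $n'$ with $\Gamma(r)=O(r^{n'})$, and for $0<\eta\le1$ put
$$w_\eta(r)=(1+|r|)^n(1+\eta|r|)^{n'},\qquad\Lambda_\eta=\sup_{\mathbb R}|\Gamma|/w_\eta<\infty .$$
Since $w_\eta(r+s)\le w_\eta(r)(1+|s|)^{n+n'}$, we have $|\Gamma'|\le c\Lambda_\eta w_\eta$, with $c$ independent of $\eta$. By (20), (21) and the mean value theorem,
$$|\Gamma(r)|\le c'r^n+\tfrac12\Lambda_\eta w_\eta(r)\qquad(r\ge r_0),$$
where $c'$ and $r_0$ do not depend on $\eta$. As $\Gamma$ is even and bounded on $[-r_0,r_0]$, the numbers $\Lambda_\eta$ are bounded. Letting $\eta\to0$ proves the claim.

For two directions $e$ and $e'$, the claim and (20) give $\Gamma(|z_e(r)|)-\Gamma(|z_{e'}(r)|)=o(r^n)$. By (21), $P_n$ is a nonzero constant on the unit circle. Then $n$ is even and $P_n$ is a multiple of $|z|^n$, which contradicts minimality.

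Hence $P=0$. By (20), the modified function $\Gamma$ has a zero within $o(1)$ of every large $r$. By Jensen's formula, a nonzero entire function of exponential type has only $O(r)$ zeros in $[0,r]$. So the modified function is zero, and the original $\Gamma$ is a polynomial. ∎

### 6.7. Proof of Theorem 4

We first show that i) implies ii). For large fixed $R$ and large $j$, every $\mathbb D_k(R)$ has between $c^{-1}R^2$ and $cR^2$ elements, with $c$ independent of $R$. Count the pairs $(k,p)$ with $p\in\mathbb D_k(R)$ and $s_p\ge\bar s$. There are at least $\delta NR^2/c$ of them. So at least $\delta N/2c^2$ indices $k$ occur in at least $\delta R^2/2c$ pairs each. This gives ii) with $\delta/2c$ in place of $\delta$.

Assume ii), and suppose that $\rho_j(\alpha)\ge\epsilon>0$ along a subsequence. With $h^j$ from Lemma 4, define
$$g_j(\omega)=\mathbf B_\ell^2(1+\ell)^\alpha h^j_\ell\qquad\text{for }\ell\le L\omega<\ell+1 .$$
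These functions are bounded by $1$ and supported in a fixed interval. Along a further subsequence they converge weak-$*$ to some $g$. Then
$$L^{\alpha-2}T_j(h^j)\to\frac1{2\pi}\int\mathbf b^2(\omega)g(\omega)\,\omega^{1-\alpha}\,d\omega .$$
The left side is bounded away from zero, so $g\ne0$. We shall contradict this by verifying the hypothesis of Lemma 8.

Fix a large $R$ as in ii). Constants may now depend on $R$. For each $k$ with $s_k^*>0$, let $\mathbb D_k^*\subset\Omega$ consist of $\lceil\delta R^2\rceil$ pixels of $\mathbb D_k(R)$ with $s_p\ge s_k^*$. Put
$$\epsilon_k=\theta^{-1}\max\big\{|u^\top V(h^j)u|:\ u\text{ balanced at }k,\ \operatorname{supp}u\subset\mathbb D^*_k,\ |u|\le1\big\},$$
and let $u_k$ attain the maximum. Set $a_k=(s_k^*/\theta)^{1/2}\Sigma^{1/2}u_k$.

The matrix $(a_k^\top a_{k'})$ has bounded norm. For its signal part, this is Lemma 5. Its noise part has entries of modulus at most $1$, which vanish unless $k'\in\mathbb D_k(2R)$. Consequently
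$$\sum_k(s_k^*)^2\epsilon_k^2=\sum_k\big(a_k^\top G(h^j)a_k\big)^2\lesssim\sum_k|G(h^j)a_k|^2\lesssim\|G(h^j)\|_{\rm HS}^2\le1 .$$
Since $\sum_k(s_k^*)^2\to\infty$, there are indices $k=k_j$ with $\epsilon_{k_j}\to0$.

Along a further subsequence, the sets $\{x_{kp}:p\in\mathbb D_k^*\}$ converge to a set $E_R\subset B_R$ with $\lceil\delta R^2\rceil$ points. It is $c_1$-separated, with $c_1$ independent of $R$. By (18) it is unisolvent. So any balanced $u,v$ on $E_R$ are limits of vectors $u^j,v^j$ which are supported in $\mathbb D^*_{k_j}$ and balanced at $k_j$. By polarization,
$$L^{\alpha-2}(u^j)^\top V(h^j)v^j=\frac1L\sum_\ell g_j\Big(\frac\ell L\Big)\Big(\frac{1+\ell}L\Big)^{-\alpha}\frac{2\ell+1}{4\pi L}\ \Xi_{j,\ell}\ \longrightarrow0,\tag{22}$$
where
$$\Xi_{j,\ell}=\sum_{p,p'}u^j(p)v^j(p')\,\frac{\mathsf L_\ell(\xi_p\cdot\xi_{p'})}{\mathsf L_\ell(1)} .$$

By (11) and Bernstein's inequality, $|\Xi_{j,\ell}|=O\big(((1+\ell)/L)^m\big)$. The Mehler–Heine formula [18, Theorem 8.1.1] states that $\mathsf L_\ell(\cos(z/\ell))/\mathsf L_\ell(1)\to J_0(z)$ locally uniformly. So, when $\ell/L\to\omega>0$,
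$$\Xi_{j,\ell}\to\sum_{x,x'}u(x)v(x')J_0(\omega|x-x'|).$$
The sum in (22) is thus the integral of $g_j$ against step functions which are uniformly bounded on a fixed interval and converge pointwise. Its limit is $\mathcal H(u,v)/2\pi$. Hence $E_R$ is null.

The function $g$ was chosen before $R$. Lemma 8 therefore gives $g=0$, a contradiction. ∎

## References

[1] P. Baldi, G. Kerkyacharian, D. Marinucci, and D. Picard. Asymptotics for spherical needlets. *Ann. Statist.*, 37:1150–1171, 2009.

[2] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8:233–248, 2001.

[3] S. Castruccio. Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977, 2026.

[4] D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 22:238–270, 1994.

[5] C. Durastanti, X. Lan, and D. Marinucci. Needlet-Whittle estimates on the unit sphere. *Electron. J. Stat.*, 7:597–646, 2013.

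[6] C. Durastanti and F. Mari. Aliasing in spherical needlet analysis. arXiv:2612.40907, 2026.

[7] G. Faÿ and F. Guilloux. Consistency of a needlet spectral estimator on the sphere. arXiv:0807.2162, 2008.

[8] G. Faÿ, F. Guilloux, M. Betoule, J.-F. Cardoso, J. Delabrouille, and M. Le Jeune. CMB power spectrum estimation using wavelets. *Phys. Rev. D*, 78:083013, 2008.

[9] H. Furstenberg, Y. Katznelson, and B. Weiss. Ergodic theory and configurations in sets of positive density. In *Mathematics of Ramsey Theory*, pages 184–198. Springer, 1990.

[10] D. Geller, X. Lan, and D. Marinucci. Spin needlets spectral estimation. *Electron. J. Stat.*, 3:1497–1530, 2009.

[11] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[12] A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Ann. Statist.*, 37:2278–2300, 2009.

[13] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35:454–466, 1990.

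[14] F. Marceca, J. L. Romero, and M. Speckbacher. Sample rates for covariance estimation on the sphere. arXiv:2612.37746, 2026.

[15] G. Matheron. The intrinsic random functions and their applications. *Adv. Appl. Probab.*, 5:439–468, 1973.

[16] F. J. Narcowich, P. Petrushev, and J. D. Ward. Localized tight frames on spheres. *SIAM J. Math. Anal.*, 38:574–594, 2006.

[17] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

[18] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

[19] M. Tegmark. How to measure CMB power spectra without losing information. *Phys. Rev. D*, 55:5895–5907, 1997.
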